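# When Do Generated Points Stop Moving? A Sharp Threshold and Speed Limit for Gradient Descent-Ascent in Kernel GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearization shows when gradient descent-ascent (GDA) for a GAN with a kernel discriminator converges near the true samples. We ask how fast the generated points can keep moving from an arbitrary initialization, and for which hyperparameters they must stop. For $N$ generated points and an RBF kernel of width $\sigma$, both answers are governed by $\kappa=\eta_g/(N\eta_d\lambda^2\sigma^2)$, where $\eta_g,\eta_d$ are the learning rates and $\lambda$ is the regularization. When $\lambda\eta_d$ is below an absolute constant, every trajectory comes to rest if and only if $\kappa\le1$. This threshold has no step-size correction and is the same for every target and dimension. Above it, we determine the largest long-run speed, with bounds that match as the step sizes shrink. We also show that the phase in which the local rate saturates with the kernel width lies entirely above the threshold.

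## I. Introduction

The discriminator of a GAN is trained on past outputs of the generator, so it always lags behind them. It penalizes the places where generated points have recently been, and this pushes a moving point further along its path. If the push is strong enough, training never settles, even though the true distribution may be a locally stable equilibrium.

The Jacobian at that equilibrium does not control what happens far from it. In this work we study the nonlinear dynamics of the point-mass model of Becker, Pandit, Rangan and Fletcher [1], [2]. We do not linearize, and we do not assume that the true points are isolated.

### A. Prior Work on GDA Dynamics and Main Contributions

Local stability of GDA is well understood for GANs [3], [4] and for general games [5], [6]. For kernel discriminators, [1] computes the local spectrum and identifies oscillatory and saturated phases. The closest result to ours is in [2, Sec. 5]. There, for sufficiently small $\lambda$, a generated point that interacts with no other true or generated point can travel in a straight line. That result does not say when motion is impossible or whether faster motion exists.

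Analyses of maximum mean discrepancy (MMD) flows [7], [8] assume an optimal discriminator, which removes the lag. Two-timescale theory [9], [10] allows a lag and gives sufficient conditions on $\eta_g/\eta_d$ for approaching stationarity. It does not locate the threshold or describe what happens beyond it.

We prove the exact threshold at finite step size, including the critical case (Theorem 1). We prove a speed limit that holds for every target and is asymptotically attained for every target (Theorem 2). We also show that sustained motion requires the generated points to crowd together (Proposition 1).

Several ingredients have precedents. Self-propulsion thresholds for a particle driven by its own trail are known in fluid mechanics [11], [12], as are energy balances for such a particle [13]. Our Lyapunov function starts from the usual sum of objective and tracking error [9], [10]. We correct it in the spirit of the modified energies of numerical integration [14].

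## II. Model

### A. Target and Generated Distributions

As in [1], the target is $\mathbb P_r=\sum_{i=1}^{N_r}p_i\delta_{x_i}$, an arbitrary finitely supported probability measure on $\mathbb R^d$. The generator has $N$ points of equal mass $\tilde p=1/N$, so $\mathbb P_g^t=\frac1N\sum_j\delta_{\tilde x_j^t}$. We write $\tilde X^t$ for the list of these points and $\mathbb E_j$ for the average over $j$.

### B. Kernel Discriminator

The discriminator lies in the RKHS $\mathcal H$ of
$$K(x,x')=e^{-|x-x'|^2/(2\sigma^2)}.$$
We write $\|\cdot\|$ for the norm of $\mathcal H$ and set
$$\Phi(x)=K(\cdot,x),\quad m_r=\sum_ip_i\Phi(x_i),\quad m^t=\mathbb E_j\Phi(\tilde x_j^t),\quad g^t=m_r-m^t .$$
Then $\|g^t\|=\mathsf{MMD}(\mathbb P_r,\mathbb P_g^t)\le\sqrt2$.

### C. Training Dynamics of Gradient Descent Ascent

The simultaneous updates of [1], [2] are
$$f^{t+1}=(1-\lambda\eta_d)f^t+\eta_dg^t,\qquad \tilde x_j^{t+1}=\tilde x_j^t+\eta_g\tilde p\,\nabla f^t(\tilde x_j^t).\tag{1}$$
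An *initialization* is any pair $(f^0,\tilde X^0)$ with $f^0\in\mathcal H$. A configuration is an *equilibrium* if $\nabla g(\tilde x_j)=0$ for all $j$, that is, if it is a critical point of $\mathsf{MMD}^2$.

### D. Dimensionless Hyperparameters

The four hyperparameters enter through
$$\alpha=\lambda\eta_d,\qquad \kappa=\frac{\mu}{N\lambda^2\sigma^2},\qquad\text{where }\mu=\frac{\eta_g}{\eta_d}.$$
We assume $0<\alpha<1$ throughout. The discriminator remembers about $1/\alpha$ steps.

## III. Global Behavior of the Generated Points

### A. Rest and speed

Define the step length $V_t$ and the long-run speed $u$ of a trajectory by
$$V_t^2=\frac{1}{\sigma^2}\mathbb E_j|\tilde x_j^{t+1}-\tilde x_j^t|^2,\qquad u^2=\limsup_{T\to\infty}\frac1{\alpha^2T}\sum_{t<T}V_t^2 .$$
Thus $u$ is measured in kernel widths per memory time. A trajectory *comes to rest* if $V_t\to0$. This does not imply that it finds the target, since spurious equilibria exist [2].

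### B. Main results

**Theorem 1 (Threshold).** *There are absolute constants $\alpha_0,C>0$ such that the following hold for all $d$ and $N$.*

*(a) Let $\kappa\le1$ and $\alpha\le\alpha_0$. For every target and initialization, the trajectory comes to rest, $\|\lambda f^t-g^t\|\to0$, and every accumulation point of $\tilde X^t$ is an equilibrium. If $\|\lambda f^0\|\le2$, then*
$$\sum_{t\ge0}\big((1-\kappa)V_t^2+V_t^4\big)\le C\alpha.\tag{2}$$
*If $\kappa<1$, every bounded trajectory converges.*

*(b) Let $\kappa>1$. For every target, there is an initialization from which the generated points move forever at a constant nonzero velocity. There is also a two-point target for which a trajectory with $f^0=0$ escapes to infinity with $\liminf V_t>0$.*

To describe the motion above the threshold, let
$$\Xi(u)=\int_0^\infty s\,e^{-s-u^2s^2/2}\,ds .$$
This function decreases strictly from $1$ to $0$ on $[0,\infty)$. For $\kappa>1$, let $u_*(\kappa)$ be the positive root of $\kappa\,\Xi(u)=1$. For $\kappa\le1$, set $u_*(\kappa)=0$. Then $u_*^2\sim(\kappa-1)/3$ as $\kappa\downarrow1$, and $u_*^2\sim\kappa$ as $\kappa\to\infty$.

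**Theorem 2 (Speed limit).** *Suppose $\kappa\alpha<1$, and put*
$$\kappa^-=\frac{\kappa}{1+\kappa\alpha},\qquad \kappa^+=\frac{\kappa e^{2\alpha}}{1-\kappa\alpha}.$$
*For every $d$, $N$ and target,*
$$u_*(\kappa^-)\ \le\ \sup_{(f^0,\tilde X^0)}u\ \le\ u_*(\kappa^+).$$
*In particular, the supremum tends to $u_*(\kappa)$ as the learning rates tend to zero at a fixed ratio.*

The target drops out because of the following balance. It ties the speed to the discrepancy between the generator and its own past.

**Lemma 1 (Power balance).** *Take horizons $T\to\infty$ along which the limsup defining $u$ is attained and all the limits*
$$S_k=\lim\frac1T\sum_{t<T}\tfrac12\mathsf{MMD}^2(\mathbb P_g^{t+k},\mathbb P_g^t)$$
*exist. Then*
$$\Big|\,u^2-\kappa\Big(\sum_{k\ge1}\alpha(1-\alpha)^{k-1}S_{k+1}-S_1\Big)\Big|\le\kappa\alpha\,u^2 .$$

The trajectories in Theorem 1(b) have all generated points at one location. Some crowding is in fact necessary. Interpolate the trajectory linearly to real times, let $\varpi(z)=\max\{1,|z|^2-1\}e^{-|z|^2/2}\le1$, and set
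$$Q=\limsup_{t\to\infty}\ \max_j\ \frac1N\sum_l\varpi\Big(\frac{\tilde x_j^t-\tilde x_l^t}{\sigma}\Big).$$
This is a soft count of the fraction of points that gather within a few kernel widths of one another.

**Proposition 1 (Motion requires crowding).** *If $\kappa\alpha<1$ and $u>0$, then $Q\ge1/\kappa^+$.*

For small steps just above the threshold, a positive speed therefore forces the generator to collapse almost completely, infinitely often.

**Remark 1.** By continuity, initializations with distinct points can follow those of Theorem 1(b) for any prescribed time. So no uniform bound of the form (2) holds for distinct points when $\kappa>1$. We do not determine the threshold for *almost every* initialization, which may be larger when $N\ge2$.

All proofs are in the Appendix.

### C. Selecting the step size

**Corollary 1.** *Fix any target and let $\lambda\eta_d\le\alpha_0$. Every trajectory comes to rest if and only if*
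$$\eta_g\le(\lambda\eta_d)\,N\lambda\sigma^2 .$$
*For any $\alpha\in(0,1)$, the explicit condition $\kappa(e^{2\alpha}+\alpha)\le1$ implies $u=0$ for every trajectory.*

The first claim restates Theorem 1. The second is the case $\kappa^+\le1$ of Theorem 2.

The local sufficient condition of [1] is $\eta_d<2/\lambda$ and $\eta_g<\lambda\sigma^2$. It can always be met by shrinking both learning rates together. That leaves $\kappa$ unchanged, so it cannot remove runaway trajectories. The local condition does give $\kappa\alpha<1/N$, so it implies the hypothesis of Theorem 2.

## IV. The Threshold and Kernel Width

The condition $\kappa\le1$ reads $\sigma\ge\sqrt{\mu/N}/\lambda$. We now place the phases of [1] relative to this critical width. Suppose $n_i$ generated points sit at $x_i$, and let $\Delta_i=p_i-n_i\tilde p$. The local spectrum in [1] is expressed through
$$a=\lambda,\qquad b=\frac{\mu\tilde p\Delta_i}{\lambda\sigma^2}=\lambda\kappa\Delta_i,\qquad c=\frac{\mu\tilde pp_i}{\sigma^2}=\lambda^2\kappa p_i .$$
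Both saturation criteria in [1] require $a<b$, which means $\kappa\Delta_i>1$. Oscillation requires $4c>(a+b)^2$, which means $4\kappa p_i>(1+\kappa\Delta_i)^2$. Since $\Delta_i<1$, we obtain the following.

**Corollary 2.** *Every hyperparameter setting in the saturated phase of [1] has $\kappa>1$, and so admits runaway trajectories. The same holds for the oscillatory phase at any true point with $\Delta_i\ge0$ and $p_i\le1/4$.*

**Remark 2 (One isolated region).** Consider the local system of [1], with one true point and $n_i$ generated points, posed on all of $\mathbb R^d$. Dividing the discriminator by $n_i\tilde p$ gives our system with a target of mass $p_i/(n_i\tilde p)$, and with $\kappa$ replaced by
$$\frac{\mu n_i\tilde p^2}{\lambda^2\sigma^2}=\frac{c-ab}{a^2}.$$
The proof of Theorem 1(a) uses the target mass only to bound norms, and the travelling solution does not use it. So for $\alpha$ small in terms of this mass, all trajectories come to rest exactly when $c\le\lambda(a+b)$. The corresponding local condition in [1] is $c<(a+b)/\eta_d$. The two bounds on $c$ differ by the factor $\lambda\eta_d$.

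## V. A Numerical Example

We evaluate our bounds, for the exact RBF kernel, at the parameters of the planar experiment in [2]: $N=4$, $\lambda=10^{-2}$ and $\eta_d=\eta_g=10^{-3}$. Here $\alpha=10^{-5}$ and $\kappa=2500/\sigma^2$. Although the data lie on the unit circle, runaway trajectories exist for every $\sigma<50$. Every trajectory has $u=0$ once $\sigma\ge50.001$. At $\sigma=1$, the largest long-run step length lies between $4.87\times10^{-4}$ and $5.01\times10^{-4}$.

## VI. Conclusion

For small $\lambda\eta_d$, one combination of hyperparameters decides whether kernel GAN training must come to rest. When it need not, no target sustains motion faster, to leading order, than a collapsed generator running from its own trail. The best value of $\alpha_0$ and the threshold for unequal generated masses remain open.

## Appendix

Measure lengths in units of $\sigma$, and write $x_j^t$ for the generated points. Put $\phi^t=\lambda f^t$, $\theta=1-\alpha$ and $\gamma=\kappa\alpha$. For any sequence, let $\delta Z=Z^{t+1}-Z^t$ and $\bar Z=(Z^t+Z^{t+1})/2$. An omitted time index means $t$. The updates (1) become
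$$\phi^{t+1}=\theta\phi^t+\alpha g^t,\qquad v_j:=\delta x_j=\gamma\nabla\phi^t(x_j^t),\tag{3}$$
and hence
$$\phi^t=\theta^t\phi^0+\alpha\sum_{k=1}^t\theta^{k-1}g^{t-k}.\tag{4}$$
Set $w_j=\Phi(x_j+v_j)-\Phi(x_j)$ and $w=\mathbb E_jw_j=-\delta g$. Then
$$\|w_j\|^2=2(1-e^{-|v_j|^2/2})\le|v_j|^2 .$$

Derivatives are measured in operator norm. The reproducing property gives $|\nabla^k\chi(x)|\le C_k\|\chi\|$ for $\chi\in\mathcal H$, with $C_1=1$ and $C_k$ independent of $d$. Writing $K(z)=e^{-|z|^2/2}$, we also have $|\nabla^2K(z)|\le\varpi(z)\le1$.

### A. Proof of Theorem 1(a)

Since $\|g^t\|\le\sqrt2$, the ball $\|\phi\|\le2$ is invariant and is entered in finite time. We may therefore assume $\|\phi^0\|\le2$. Let $\alpha\le1/2$ and $\kappa\le1$, so that $|v_j|\le2\gamma\le2\alpha\le1$. All constants in Steps 1–3 are absolute.

**Step 1: an exact identity.** Let $h=g-\phi$ be the discriminator's lag, and let $e=\delta h$. By (3),
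$$\delta\phi=\alpha h,\qquad e=-w-\alpha h.\tag{5}$$
Put $\beta=1-\alpha/2$, $A=\alpha\bar h$ and $E=\beta e$. Since $h=\bar h-e/2$, we have $w=-(A+E)$. Define
$$L=\tfrac\alpha2\big(\kappa\|g\|^2+\beta\|h\|^2\big),\qquad W=\gamma\langle\bar\phi,w\rangle .$$
Using $\bar g=\bar\phi+\bar h$,
$$
\begin{aligned}
\delta L&=-W+\kappa\langle A,A+E\rangle+\langle A,E\rangle\\
&=-W+\tfrac{1+\kappa}2\big(\|w\|^2-\|E\|^2\big)-\tfrac{1-\kappa}2\|A\|^2 .
\end{aligned}\tag{6}
$$

To leading order $W=V_t^2$. An error of size $\alpha V_t^2$ in this approximation would shift the threshold. The next step shows that the error telescopes, up to terms that (6) dissipates even at $\kappa=1$.

**Step 2: the work done on one point.** Fix $j$, write $x=x_j$ and $v=v_j$, and define
$$\varepsilon=\|w_j-w\|+\|e\|+|v|^2,\qquad \hat\varepsilon=\varepsilon^t+\varepsilon^{t+1}.$$
By (5), $\|\alpha h+w_j\|\le\varepsilon$. We have $\nabla K(z)=-z+O(|z|^3)$ and $\nabla^2K(z)=-I+O(|z|^2)$. Hence $\nabla w_j=v+O(|v|^3)$ and $\nabla^2w_j=O(|v|^2)$ on the segment $[x,x+v]$. On that segment, therefore,
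$$\alpha\nabla h=-v+O(\varepsilon),\qquad \alpha\nabla^2h=O(\varepsilon).\tag{7}$$

Define
$$H=\gamma\nabla^2\phi(x),\quad \mathcal T=\gamma\nabla^3\phi(x),\quad M=H-\gamma I,\quad n=Mv,\quad y=-\alpha\nabla h(x).$$
The tensors $H$, $\mathcal T$ and $M$ are $O(\alpha)$. Expand the derivatives of $\phi^{t+1}=\phi+\alpha h$ at $x+v$ and use (7):
$$\delta v=Hv+\tfrac12\mathcal T[v,v]-\gamma y+O(\alpha\varepsilon|v|),\qquad \delta M=\mathcal T[v]+O(\alpha\varepsilon).\tag{8}$$
Also, by (7) and $|v|\le2\alpha$,
$$v-y=O(\varepsilon),\qquad \delta y=-\alpha\nabla e(x+v)-\alpha\big(\nabla h(x+v)-\nabla h(x)\big)=O(\alpha\varepsilon).$$
These estimates give, in turn,
$$\delta v=\delta y+\delta(v-y)=O(\hat\varepsilon),\qquad n=\delta v+O(\alpha\varepsilon),$$
$$(\delta M)v=O(\alpha\varepsilon),\qquad \delta n=M^{t+1}\delta v+(\delta M)v=O(\alpha\hat\varepsilon).$$
Recalling that $|v|^2\le\varepsilon$, we obtain two telescoping relations:
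$$
\begin{aligned}
\delta(n\cdot v)&=v\cdot(\delta M)v+2\,\delta v\cdot M^{t+1}v+\delta v\cdot M^{t+1}\delta v\\
&=\mathcal T[v,v,v]+2|\delta v|^2+O(\alpha\hat\varepsilon^2),\\
\delta\big(n\cdot(v-y)\big)&=n\cdot(\delta v-\delta y)+\delta n\cdot(v-y)^{t+1}\\
&=|\delta v|^2+O(\alpha\hat\varepsilon^2).
\end{aligned}\tag{9}
$$

Now let $W_j=\gamma(\bar\phi(x+v)-\bar\phi(x))$, so that $W=\mathbb E_jW_j$. Since $\bar\phi=\phi+\alpha h/2$, Taylor's theorem with (7) and (8) gives
$$
\begin{aligned}
W_j&=|v|^2+\tfrac12v\cdot Hv+\tfrac16\mathcal T[v,v,v]-\tfrac\gamma2\,y\cdot v+O(\alpha\varepsilon^2)\\
&=|v|^2+\tfrac12v\cdot\delta v-\tfrac1{12}\mathcal T[v,v,v]+O(\alpha\varepsilon^2).
\end{aligned}
$$
Substituting $\frac12v\cdot\delta v=\frac14\delta(|v|^2)-\frac14|\delta v|^2$ and then (9) yields
$$W_j=|v|^2+\delta q_j+O(\alpha\hat\varepsilon^2),\qquad q_j=\tfrac14|v|^2-\tfrac1{12}\,n\cdot(2v-y).$$
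Average over $j$, and put $q=\mathbb E_jq_j$ and $D_t=\mathbb E_j(\varepsilon^t)^2$. For an absolute constant $C_*$,
$$|W-V_t^2-\delta q|\le C_*\alpha(D_t+D_{t+1}).\tag{10}$$

**Step 3: the Lyapunov function.** For $0\le s\le1$ we have $s-2(1-e^{-s/2})\ge s^2/5$. Hence
$$V_t^2-\|w\|^2=\mathbb E_j\|w_j-w\|^2+\mathbb E_j\big(|v_j|^2-\|w_j\|^2\big)\ge\mathbb E_j\|w_j-w\|^2+\tfrac15\mathbb E_j|v_j|^4 .$$
Since $\beta\ge3/4$, it follows that $V_t^2-\|w\|^2+\|E\|^2\ge D_t/15$.

Let $\Lambda_t=L+q-C_*\alpha D_t$ and $\alpha_0=\min\{1/2,\,1/(120C_*)\}$. For $\alpha\le\alpha_0$, (6) and (10) give
$$
\begin{aligned}
\delta\Lambda&\le-\tfrac{1-\kappa}2\big(V_t^2+\|A\|^2\big)-\tfrac{1+\kappa}{2}\cdot\tfrac{D_t}{15}+2C_*\alpha D_t\\
&\le-\tfrac{1-\kappa}2\big(V_t^2+\|A\|^2\big)-\tfrac1{60}D_t .
\end{aligned}\tag{11}
$$
We have $|\Lambda_t|=O(\alpha)$ and $D_t\ge V_t^4$. Summing (11) proves (2), so $V_t\to0$.

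Then $w\to0$, and $h^{t+1}=\theta h^t-w^t$ gives $h\to0$. Finally, $\nabla g(x_j)=v_j/\gamma+\nabla h(x_j)\to0$, so every accumulation point is an equilibrium.

**Step 4: convergence for $\kappa<1$.** We follow the argument of [15]. Constants may now depend on all parameters and on the trajectory. Let $J=\frac12\|g\|^2$, a real analytic function of the generated points, and let $z_t^2=V_t^2+\|h^t\|^2$. By (11), the relation $h=\bar h-e/2$, and the definitions,
$$\delta\Lambda\le-c'z_t^2,\qquad|\Lambda_t-\gamma J|\le C'z_t^2,\qquad|\nabla J|\le C'z_t .$$
Thus $\Lambda_t$ decreases to a limit $\gamma J_\infty$, and $J=J_\infty$ on the set of accumulation points. If the trajectory is bounded, this set is compact.

Łojasiewicz's inequality and a finite cover give $\tau\in[\frac12,1)$ such that $|J-J_\infty|^\tau\le C'|\nabla J|$ near that set. So $R_t=\Lambda_t-\gamma J_\infty$ satisfies $R_t^\tau\le C'z_t$ for large $t$. If some $R_t=0$, the trajectory is constant from then on. Otherwise, by concavity,
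$$R_t^{1-\tau}-R_{t+1}^{1-\tau}\ge(1-\tau)R_t^{-\tau}c'z_t^2\ge c''z_t .$$
Hence $\sum z_t<\infty$. The points converge, and so does $\phi=g-h$. ∎

### B. Proof of Theorem 1(b)

Coincident generated points stay coincident, so we track their common position $x^t$.

**Constant velocity for any target.** Since $\alpha^2\sum_{k\ge1}k\theta^{k-1}=1$ and $\kappa>1$, there is a unique $\nu>0$ with
$$\kappa\alpha^2\sum_{k\ge1}k\theta^{k-1}e^{-k^2\nu^2/2}=1.\tag{12}$$
Let $x^t=t\nu\mathbf e_1$ for $t\in\mathbb Z$. We first find $\chi\in\mathcal H$ such that
$$\nabla\chi(x^t)=-\theta^{-t}\nabla m_r(x^t)\qquad(t\ge0).\tag{13}$$
The right side is square summable, by Gaussian decay.

For a finitely supported sequence $\xi_t\in\mathbb R^d$, put $\hat\xi(s)=\sum_t\xi_te^{its}$. With $\omega\sim\mathcal N(0,I_d)$,
$$\Big\|\sum_t\xi_t\cdot\nabla\Phi(x^t)\Big\|^2=\mathbb E|\omega\cdot\hat\xi(\nu\omega_1)|^2=\mathbb E\Big[\omega_1^2|\hat\xi_1(\nu\omega_1)|^2+\sum_{l\ge2}|\hat\xi_l(\nu\omega_1)|^2\Big].$$
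The $2\pi/\nu$-periodizations of $e^{-s^2/2}$ and $s^2e^{-s^2/2}$ are continuous and strictly positive. By Parseval's identity, the expression above is comparable to $\sum_t|\xi_t|^2$. So the Gram operator of the functionals $\chi\mapsto\nabla\chi(x^t)$ is bounded and invertible on $\ell^2$, and (13) has a solution.

Now set
$$\phi^t=m_r-\alpha\sum_{k\ge1}\theta^{k-1}\Phi(x^{t-k})+\theta^t\chi .$$
This sequence satisfies the discriminator update in (3). By (12) and (13), $\gamma\nabla\phi^t(x^t)=\nu\mathbf e_1$. Hence $(\phi^t,x^t)$ is a trajectory.

**Escape from $f^0=0$.** Place the target on the first axis and start at $x^0=0$. The motion stays on this axis. With $\psi(y)=ye^{-y^2/2}$ and $c_k=\kappa\alpha^2\theta^{k-1}$, (4) gives
$$v^t=\gamma(1-\theta^t)m_r'(x^t)+\sum_{k=1}^tc_k\psi(x^t-x^{t-k}),\qquad|v^t|\le B:=2\gamma .$$
Call the two terms the drift and the memory.

Since $\sum kc_k=\kappa>1$, we can choose an integer $n$ and $\zeta\in(0,1)$ with $\rho:=\zeta\sum_{k\le n}kc_k>1$. Choose $r\in(0,B]$ so small that $\psi(y)\ge\zeta\min\{y,nr\}$ on $[0,nB]$. If $t\ge n$ and all earlier steps are nonnegative, then
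$$\text{memory}\ \ge\ \zeta\sum_{k\le n}c_k\min\{x^t-x^{t-k},\,nr\}.\tag{14}$$

Let $r_0=\min\{r,(\rho-1)/(2n\rho)\}$. Let $r_1>0$ be the least of $r_0$ and its first $n-1$ iterates under the map $y\mapsto\min_{[y,B]}c_1\psi$. Put $\ell=1+nB$.

Choose $p\in(0,1)$ with $2\gamma p\le(\rho-1)r_1$, and then $R\ge1$ with $\psi(R)\le p\,\psi(\ell+1)/2$. The target has mass $p$ at $\ell+1$ and mass $1-p$ at $-R$. Thus
$$m_r'\ge p\,\psi(\ell+1)/2\ \text{ on }[0,\ell],\qquad |m_r'|\le2p\ \text{ on }[0,\infty).$$

Let $t_0\le\infty$ be the first time with $v^{t_0}\ge r_0$. We claim that $x^t$ is nondecreasing and stays in $[0,1]$ up to time $t_0$. Suppose this holds up to some $t<t_0$. Drift and memory are then nonnegative, so $0\le v^t<r_0$. If $t<n$, then $x^{t+1}\le nr_0\le1$. Otherwise, summing (14) over the times $n,\dots,t$ gives
$$x^{t+1}\ge\zeta\sum_{k\le n}c_k\sum_{i=0}^{k-1}(x^{t-i}-x^{n-1-i})\ge\rho\,(x^{t+1}-2nr_0),$$
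and again $x^{t+1}\le1$. This proves the claim.

For $t\ge1$ the drift has a positive lower bound on $[0,1]$, so $t_0$ is finite. For $t_0<t<t_0+n$ we have $x^t\le\ell$, and hence $v^t\ge c_1\psi(v^{t-1})$. We thus obtain $n$ consecutive steps of size at least $r_1$. From then on, (14) and induction give
$$v^t\ge\rho r_1-2\gamma p\ge r_1 .\qquad∎$$

### C. Proof of Lemma 1

All the averaged quantities are bounded, so suitable horizons exist by a diagonal argument. By (4) and $|\nabla^2K|\le1$, we have $\sup_x|\nabla^2\phi^t(x)|\le2+o(1)$. Taylor's theorem and (3) then give
$$|\gamma\langle\phi^t,w^t\rangle-V_t^2|\le(\gamma+o(1))V_t^2.\tag{15}$$
For each $k\ge1$,
$$\langle g^{t-k},w^t\rangle=\tfrac12\|g^{t+1}-g^{t-k}\|^2-\tfrac12\|g^t-g^{t-k}\|^2-\tfrac12\delta(\|g\|^2).$$
The last term telescopes, so the time average of the left side tends to $S_{k+1}-S_k$. By (4) and dominated convergence, the time average of $\langle\phi^t,w^t\rangle$ tends to
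$$\alpha\sum_{k\ge1}\theta^{k-1}(S_{k+1}-S_k)=\alpha\Big(\sum_{k\ge1}\alpha\theta^{k-1}S_{k+1}-S_1\Big).$$
Average (15) and divide by $\alpha^2$. ∎

### D. Proof of Theorem 2 and Proposition 1

Let $Z$ be a standard exponential variable and $G=\lceil Z/\log(1/\theta)\rceil$. Then $\Pr(G=k)=\alpha\theta^{k-1}$ and $\alpha G\le Z+\alpha$. So for any nonnegative nondecreasing function $F$ on $[0,\infty)$,
$$\sum_{k\ge1}\alpha\theta^{k-1}F(\alpha(k+1))\le\mathbb EF(Z+2\alpha)\le e^{2\alpha}\int_0^\infty F(s)e^{-s}ds .$$
Combining this with Lemma 1 and $S_1\ge0$, we see that
$$S_k\le F(\alpha k)\ \text{ for all }k\quad\Longrightarrow\quad u^2\le\kappa^+\int_0^\infty F(s)e^{-s}ds.\tag{16}$$

**Upper bound.** Convexity of the squared norm, concavity of $s\mapsto1-e^{-s/2}$, and Cauchy–Schwarz give
$$\tfrac12\|m^{t+k}-m^t\|^2\le\mathbb E_j\big(1-e^{-|x_j^{t+k}-x_j^t|^2/2}\big)\le1-\exp\Big(-\frac k2\sum_{s=t}^{t+k-1}V_s^2\Big).$$
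Averaging in $t$ and using concavity again, we get $S_k\le1-e^{-k^2\alpha^2u^2/2}$. Integration by parts shows that
$$\int_0^\infty(1-e^{-u^2s^2/2})e^{-s}ds=u^2\,\Xi(u).$$
By (16), either $u=0$ or $\kappa^+\Xi(u)\ge1$. In both cases $u\le u_*(\kappa^+)$.

**Lower bound.** We may assume $\kappa^->1$, so that $\kappa>1$. The constant-velocity trajectory of Appendix B has $u=\nu/\alpha$. Let $(Z',G')$ be an independent copy of $(Z,G)$. Then
$$\Pr(G+G'-1=k)=k\alpha^2\theta^{k-1},\qquad \alpha(G+G'-1)\le Z+Z'+\alpha .$$
The density of $Z+Z'+\alpha$ is at least $(s-\alpha)e^{-s}$ at every $s>0$. Hence (12) gives
$$\frac1\kappa\ge\mathbb E\,e^{-u^2(Z+Z'+\alpha)^2/2}\ge\Xi(u)-\alpha .$$
Thus $\kappa^-\Xi(u)\le1$, and $u\ge u_*(\kappa^-)$. This proves Theorem 2.

**Crowding.** With the linear interpolation, $w^t=\int_0^1\mathbb E_j\,v_j\cdot\nabla\Phi(x_j^{t+s})\,ds$. The squared norm of the integrand is
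$$-\mathbb E_{j,l}\,v_j\cdot\nabla^2K(x_j^{t+s}-x_l^{t+s})v_l\le\mathbb E_{j,l}\,\varpi(x_j^{t+s}-x_l^{t+s})\frac{|v_j|^2+|v_l|^2}2\le(Q+o(1))V_t^2 .$$
So $\|w^t\|^2\le(Q+o(1))V_t^2$, and Cauchy–Schwarz gives $S_k\le\frac12Qk^2\alpha^2u^2$. Applying (16) with $F(s)=\frac12Qu^2s^2$ yields $u^2\le\kappa^+Qu^2$. This proves Proposition 1. ∎
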